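# The Information-Theoretic Cost of Conservation Laws in Shared Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-head model computes one latent feature and passes it through fixed readouts. Dittrich, Potocki, and Grohs showed that the readouts can enforce orthogonality while all approximation hardness stays in a scalar feature. They asked whether this mechanism extends to conservation laws. We quantify how much hardness can survive such a constraint.

An $s$-Hölder feature on $[0,1]^d$ carries of order $\varepsilon^{-d/s}$ bits at uniform accuracy $\varepsilon$. Suppose that a fixed readout must turn it into a divergence-free field. For $d\ge3$ and all sufficiently small $s$, we prove that the best possible order is $\varepsilon^{\alpha-d/s}$. The loss $\alpha$ equals $0$ for Lipschitz readouts, $m-1$ for readouts of smoothness $m\le3$, $2+o(1)$ for $C^\infty$ readouts, and $3$ for analytic readouts. If $s>1/2$, or if the readout is piecewise affine, a whole input dimension is lost. Finally, we attain the optimal analytic rate with $M$ orthonormal tasks for which joint coding saves a factor $M$ in bits.

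**Keywords:** Multitask Learning, Metric Entropy, Conservation Laws, Convex Integration, Orthogonality Constraints

## 1 Introduction

Many large models consist of a shared trunk and several light heads. In scientific applications their outputs must often obey a structural constraint. It is attractive to leave this job to the heads, so that the trunk stays free to store whatever is hard to approximate.

Dittrich et al. (2026) show that this works for orthogonality. They compose a scalar Rademacher-Haar series with $M$ fixed readouts and obtain orthogonal tasks on which joint coding reduces the uniform error by an asymptotic factor of at least $M/4$. Their features need of order $1/\varepsilon$ bits, as many as the whole Lipschitz ball. They close by asking which constraints readouts can carry, and which ones force more complexity into the representation. Conservation laws are among the cases they name, and they ask for the classes that would replace the Rademacher-Haar series there.

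Orthogonality amounts to finitely many scalar conditions, whereas a conservation law $\operatorname{div}(f\circ g)=0$ restricts the feature $g$ at every point. If $g$ is differentiable, it must be constant along lines of direction $f'(g)$. One therefore expects the feature to lose a full input dimension. We show that this is correct for regular features and wrong for rough ones, where we compute the actual loss.

### 1.1 Contributions

Our main result, Theorem 5, has the following informal version.

**Theorem 1 (Informal).** *Let $d\ge3$ and let $s$ be sufficiently small. Consider the scalar $s$-Hölder features that a fixed readout $f$ with $f'\ne0$ maps to divergence-free fields. The largest possible order of their description length is as follows.*

| Readout | Bits at accuracy $\varepsilon$ |
|---|---|
| Lipschitz | $\varepsilon^{-d/s}$ (no loss) |
| smoothness $1\le m\le3$ | $\varepsilon^{m-1-d/s}$ |
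| $C^\infty$ | $\varepsilon^{2-d/s+o(1)}$ |
| real analytic | $\varepsilon^{3-d/s}$ |
| piecewise affine | $\varepsilon^{-(d-1)/s}$ |

*For $s>1/2$, every row is replaced by $\varepsilon^{-(d-1)/s}$.*

Thus the mechanism of Dittrich et al. cannot be extended at the full rate with heads of their own type, which are piecewise affine, or with polynomial or tanh heads. It can be extended with suitable Lipschitz heads, but only for rough features.

The first four rows have a common explanation. An arc of $f$ of length $\varepsilon$ fits into an ellipsoid with semi-axes $w_1\ge w_2\ge w_3\ge\dots$. Without a constraint, one bit occupies a cube of side $\varepsilon^{1/s}$. We prove that under the constraint it occupies at least a copy of this ellipsoid whose *third* axis has length $\varepsilon^{1/s}$. The loss is therefore $w_3^2/(w_1w_2)$. The best shape of an analytic arc is $(\varepsilon,\varepsilon^2,\varepsilon^3)$, while a $C^\infty$ curve can nearly imitate $(\varepsilon,\varepsilon^3,\varepsilon^3)$ at every scale.

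In Theorem 18 we add exact orthonormality of $M$ tasks at no further cost in the rate, and we recover the factor-$M$ separation.

Our upper bounds hold for all $s\in(0,1]$. The examples for the first four rows need $s\le s_0$, where $s_0>0$ is small and is not computed. We do not determine the optimal rates in the intermediate range.

### 1.2 Related work

The closest work is Dittrich et al. (2026), whose coding model we adopt. Statistical benefits of sharing were established by Baxter (2000) and Maurer et al. (2016), and shared representations under a rate constraint are studied by Stiles and Wornell (2026). These works do not impose differential constraints. Richter-Powell et al. (2022) and He et al. (2026) obtain divergence-free networks by differentiating a potential. Our readouts see only the value of the feature.

De Lellis and Golse (2005) and Ancona et al. (2012) determine the $L^1$ metric entropy of entropy solutions of convex conservation laws in one space dimension, and Ancona et al. (2026) treat numerical solutions. We instead count all Hölder continuous weak solutions in the uniform norm and optimize over the flux. We know of no earlier sharp bound for this class.

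Dafermos (2006) proved that continuous solutions in two variables are constant along characteristics, and we reproduce his argument in Lemma 8. In more variables, Silvestre (2019) and Ancona et al. (2025) obtain regularity under entropy conditions, which we do not assume. The anisotropic scaling of the equation is well known; see Silvestre (2019, Section 3). Deriving estimates from a Liouville theorem by blow-up follows Simon (1997). Lemma 10 is the commutator argument of Constantin et al. (1994), applied to general conservation laws by Gwiazda et al. (2018).

Our examples use convex integration, which goes back to Nash (1954). The loop construction and the flexibility of divergence-free fields in three or more variables are due to Gromov (1986). Continuous solutions of fluid equations were first built by convex integration by De Lellis and Székelyhidi (2013). Non-uniqueness is only a tool here, and we prove the local, scale-invariant version that we need.

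## 2 Preliminaries and Notation

Throughout, $d\ge3$, $Q=[0,1]^d$, $\Omega=(0,1)^d$, and $\delta(x)=\operatorname{dist}(x,\partial Q)$. We write $\operatorname{ld}=\log_2$, $[M]=\{0,\dots,M-1\}$, and $\mathbb T=\mathbb R/\mathbb Z$. Implicit constants may depend on $d$, $s$, and the readout. Estimates in $\varepsilon$ refer to $\varepsilon\to0$.

**Definition 2 (Description Length).** For $\mathcal S\subset L^\infty(Q;\mathbb R^M)$, with the maximum norm on $\mathbb R^M$, let $H_\varepsilon(\mathcal S)$ be the binary logarithm of the least number of closed $\varepsilon$-balls that cover $\mathcal S$.

Up to rounding, this is the least number of bits of a codec with distortion $\varepsilon$.

**Definition 3 (Features and Readouts).** For $s\in(0,1]$, let
$$\mathcal G^s=\{g:Q\to[-1,1] \mid |g(x)-g(y)|\le|x-y|^s\text{ for all }x,y\}.$$
A *readout* is a map $f:\mathbb R\to\mathbb R^d$ with $f'(t)\ne0$ wherever the derivative exists. For real $m\ge1$ and $n=\lceil m\rceil-1$, we write $f\in\operatorname{Lip}(m)$ if $f^{(n)}$ exists and is locally Hölder continuous with exponent $m-n$. A *piecewise affine* readout has locally finitely many pieces and may have jumps.

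In particular, $\operatorname{Lip}(1)$ consists of the locally Lipschitz maps. We use the classical estimate of Kolmogorov and Tikhomirov (1959), valid in every dimension:
$$H_\varepsilon(\mathcal G^s)\asymp\varepsilon^{-d/s}.\tag{1}$$

## 3 Description Length under a Conservation Law

We study the largest class of features on which a given readout enforces the constraint.

**Definition 4 (Conserving Features).** For a readout $f$, let
$$\mathcal G^s_f=\{g\in\mathcal G^s\mid \operatorname{div}(f\circ g)=0\text{ in the sense of distributions on }\Omega\}.$$

An upper bound for this class applies to every family of tasks obtained from it by Lipschitz heads. All our examples have $f_1(t)=t$, so the lower bounds apply to the outputs $f\circ g$ as well.

**Theorem 5 (Cost of a Conservation Law).** *There is $s_0=s_0(d)\in(0,1/4]$ such that the following holds. Set $\alpha=m-1$ for the class $\operatorname{Lip}(m)$ with $1\le m\le3$, and $\alpha=3$ for the real analytic class.*

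*(a) For every $s\in(0,1]$ and every readout $f$ in one of these classes,*
$$H_\varepsilon(\mathcal G_f^s)\lesssim\varepsilon^{\alpha-d/s}+\varepsilon^{-(d-1)/s}\operatorname{ld}(1/\varepsilon).\tag{2}$$

*(b) Each of these classes contains a readout with $H_\varepsilon(\mathcal G_f^s)\asymp\varepsilon^{\alpha-d/s}$ for all $s\le s_0$. In the analytic class one may take*
$$f_{\rm cub}(t)=(t,\,t^2/2,\,t^3/6,\,0,\dots,0).$$
*There is also a $C^\infty$ readout with $H_\varepsilon(\mathcal G_f^s)=\varepsilon^{2-d/s+o(1)}$ for all $s\le s_0$.*

*(c) Suppose that $f\in\operatorname{Lip}(m)$ with $1\le m\le2$ and $s>1/(m+1)$, or that $f$ is piecewise affine and $s$ is arbitrary. Then $H_\varepsilon(\mathcal G_f^s)\lesssim\varepsilon^{-(d-1)/s}$. The readout $(t,0,\dots,0)$ attains this order.*

Section 3.1 derives the regularity forced by the constraint, and Section 3.2 constructs a replacement for the Haar wavelet. Section 3.3 converts both into bounds on the number of bits, which we combine in Section 3.4.

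### 3.1 Properties of Conserving Features

We first describe the shape of short arcs of the readout.

**Definition 6 (Readout Ellipsoids).** Let $f\in\operatorname{Lip}(m)$ with $m>1$, and let $n=\lceil m\rceil-1$. For $|t|\le2$ and $0<a\le1$, let $T(t,a)$ be the $d\times n$ matrix with columns $a^jf^{(j)}(t)/j!$, $1\le j\le n$. Set
$$E(t,a)=\{T(t,a)z+a^mz'\mid z\in\mathbb R^n,\ z'\in\mathbb R^d,\ |z|^2+|z'|^2\le1\}.$$
If $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $T(t,a)$, padded with zeros, the semi-axes of $E(t,a)$ are $w_i=(\sigma_i^2+a^{2m})^{1/2}$.

For analytic $f$ we fix $m$ as follows. Let $Y$ be the span of $f'(\mathbb R)$. At each $t$, finitely many derivatives of $f$ span $Y$, and this is an open condition. By compactness there is $n\ge3$ such that $f'(t),\dots,f^{(n)}(t)$ span $Y$ for all $|t|\le2$. We take $m=n+1$.

**Lemma 7 (Geometry of the Readout).**

*(i) For $\theta\in(0,1]$ we have $\theta^mE(t,a)\subset E(t,\theta a)\subset E(t,a)$. If $|t'-t|\le Ra$, then $E(t',a)\subset C_RE(t,a)$.*

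*(ii) If $1<m\le3$ or $f$ is analytic, then $w_3^2\lesssim a^\alpha w_1w_2$, uniformly for $|t|\le1$.*

*Proof.* The first claim in (i) follows from the definition. For the second, expand the columns of $T(t',a)$ around $t$. Each is a bounded combination of the columns of $T(t,a)$, up to an error $O_R(a^m)$.

For (ii), suppose first that $T$ has rank at most two. Then $w_3=a^m\le w_2$, and $w_1\gtrsim a$ because $f'\ne0$. Hence $w_3^2/(w_1w_2)\lesssim a^{m-1}$. This covers $m\le3$, as well as analytic $f$ with $\dim Y\le2$.

Now let $f$ be analytic with $\dim Y\ge3$. For $i\le3$ we have $\sigma_i\gtrsim a^n$ and thus $w_i\asymp\sigma_i$. By compactness it suffices to fix $t_0$ and treat small $r=|t-t_0|+a$. Choose a basis of $Y$ in which the components of $f'$ vanish at $t_0$ to orders $k_1<k_2<\cdots$. In this basis the $(i,j)$ entry of $T(t,a)$ is $O((a/r)^jr^{k_i+1})$. Since $\sigma_1\cdots\sigma_i$ is comparable to the largest absolute value of an $i\times i$ minor,
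$$w_1\cdots w_i\lesssim\prod_{l\le i}(a/r)^lr^{k_l+1},\qquad i\le3.\tag{3}$$

For the reverse inequality, (i) lets us replace $t$ by a point $t'$ with $|t'-t|=a$ and $|t'-t_0|=r$. The leading minor of $T(t',a)$ is a constant multiple of $a^{1+\dots+i}$ times the Wronskian of the first $i$ components of $f'$. This Wronskian vanishes at $t_0$ to exact order $\sum_{l\le i}(k_l+1-l)$, since its leading coefficient is a nonzero multiple of the Vandermonde determinant of the $k_l$.

So (3) holds with $\asymp$. It follows that $w_{i+1}/w_i\asymp a\,r^{k_{i+1}-k_i-1}\lesssim a$ for $i=1,2$, and $w_3^2/(w_1w_2)=(w_3/w_2)^2(w_2/w_1)\lesssim a^3$. ∎

The third axis matters because continuous solutions in two variables are rigid.

**Lemma 8 (Planar Rigidity).** *Let $p_1,p_2$ be polynomials with linearly independent derivatives. Let $v:\mathbb R^2\to[-\infty,\infty]$ be continuous with $v(0)=0$. If $\partial_1p_1(v)+\partial_2p_2(v)=0$ on $\{|v|<\infty\}$, then $v\equiv0$.*

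*Proof.* Otherwise the range of $v$ contains an open interval $J$ on which $p_1'\ne0$ and $(p_2'/p_1')'\ne0$. On $v^{-1}(J)$, the function $u=p_1(v)$ solves $\partial_1u+\partial_2\phi(u)=0$, where $\phi=p_2\circ p_1^{-1}$ is convex or concave.

Through any point of $v^{-1}(J)$, Peano's theorem gives a curve with $\gamma'(\tau)=\phi'(u(\tau,\gamma(\tau)))$. Put $u_z(\tau)=u(\tau,\gamma(\tau)+z)$. The divergence theorem holds for continuous divergence-free fields by mollification. For small $\eta$ of either sign, it gives
$$\frac{d}{d\tau}\int_0^\eta u_z\,dz=-\big[\phi(u_\eta)-\phi(u_0)-\phi'(u_0)(u_\eta-u_0)\big].$$
The right side has a fixed sign. Dividing by $\eta$ and letting $\eta\to0$ from both sides shows that $u_0$ is both nonincreasing and nondecreasing.

Hence $v$ is constant on a segment of direction $(p_1'(v),p_2'(v))$ around each point of $v^{-1}(J)$. By continuity and connectedness it is constant on the whole line. Two different values in $J$ give nonparallel lines. These intersect, which is a contradiction. ∎

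We now show that the constraint upgrades isotropic Hölder continuity to a stronger anisotropic estimate.

**Theorem 9 (Anisotropic Regularity).** *Let $f\in\operatorname{Lip}(m)$ with $m>1$, and let $s\in(0,1]$. There is $q_0\in(0,1/2]$ such that for all $g\in\mathcal G^s_f$, $x\in\Omega$, and $a\in(0,1]$,*
$$|g(x+y)-g(x)|\le a\quad\text{for all }y\in q_0\,\mu\,E(g(x),a),\qquad \mu=\min\Big\{\frac{a^{1/s}}{w_3},\frac{\delta(x)}{w_1}\Big\}.\tag{4}$$
*Here the $w_i$ are the semi-axes of $E(g(x),a)$.*

The idea is to rescale a sequence of counterexamples. The Hölder condition makes the limit depend on at most two variables, and Lemma 8 then applies.

*Proof.* Let $q(g,x,a)$ be the largest number in $[0,1/2]$ that can replace $q_0$ in (4), and let $q_*(a)=\inf_{g,x}q(g,x,a)$. The Hölder condition gives $q\ge\min\{1/2,w_3/w_1\}$, so $q_*(a)\gtrsim a^m$.

Suppose that $q_*(b_k)\to0$. Then $b_k\to0$. Choose $a_k\le b_k$ at which $q_*(a)/a^m$ is within a factor two of its infimum over $(0,b_k]$. Next choose $g_k,x_k$ with $q_k:=q(g_k,x_k,a_k)\le2q_*(a_k)$. Then
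$$q_k\to0,\qquad q_*(\theta a_k)\ge\theta^mq_k/4\quad\text{for all }\theta\in(0,1].\tag{5}$$
Let $t_k=g_k(x_k)$, and let $\mu_k$ be the corresponding value of $\mu$. Let $e_i$ and $w_i$, which depend on $k$, be the principal directions and semi-axes of $E(t_k,a_k)$. For $|y|\le1/(2q_k)$ define
$$v_k(y)=a_k^{-1}\Big(g_k\Big(x_k+q_k\mu_k\sum_iw_iy_ie_i\Big)-t_k\Big).$$
The points involved have distance at least $\delta(x_k)/2$ from $\partial Q$. We have $v_k(0)=0$. Once $q_k<1/2$, maximality gives $\max_{|y|\le1}|v_k(y)|=1$.

*Compactness.* Fix $R$ and $\theta$, and suppose that $|y|\le R$ and $|v_k(y)|\le R$. Let $x'$ be the point corresponding to $y$. By Lemma 7(i), the ellipsoids $E(g_k(x'),\theta a_k)$ and $E(t_k,a_k)$ are comparable, with constants depending on $R$ and $\theta$. So the value of $\mu$ at $(x',\theta a_k)$ is at least a constant multiple of $\mu_k$. By (5) there is $r=r(R,\theta)>0$ such that, for large $k$,
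$$|v_k(y+z)-v_k(y)|\le\theta\qquad\text{for }|z|\le r.$$
The truncations of $v_k$ to any bounded interval are therefore locally equicontinuous. Along a subsequence, $v_k$ converges to a continuous $v:\mathbb R^d\to[-\infty,\infty]$, with all truncations converging locally uniformly. In particular, $v(0)=0$ and $\max_{|y|\le1}|v|=1$.

*The limit equation.* We have $\sum_i\partial_ip_{k,i}(v_k)=0$, where
$$p_{k,i}(\tau)=\frac{e_i\cdot(f(t_k+a_k\tau)-f(t_k))}{w_i}=\frac{\sigma_i}{w_i}\,z_i\cdot(\tau,\dots,\tau^n)+O\Big(\frac{a_k^m}{w_i}|\tau|^m\Big).\tag{6}$$
Here the $z_i$ with $\sigma_i>0$ are orthonormal right singular vectors of $T(t_k,a_k)$. The same expansion for $f'$ shows that the $p_{k,i}$ are locally equi-Lipschitz. We may thus assume $p_{k,i}\to p_i$ locally uniformly, and then $\sum_i\partial_ip_i(v)=0$ on $\{|v|<\infty\}$.

We may also assume that each ratio $w_i/w_3$ is bounded or tends to infinity. Let $I\subset\{1,2\}$ be the set of indices of the second kind.

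For $i\notin I$, changing $y_i$ by $\tau$ changes $v_k$ by at most
$$a_k^{-1}(q_k\mu_kw_i|\tau|)^s\le(Cq_k|\tau|)^s\to0.$$
So $v$ depends only on the variables in $I$. For $i\in I$ we have $a_k^m/w_i\le w_3/w_i\to0$. By (6), the $p_i$ with $i\in I$ are linearly independent polynomials without constant term.

If $I=\{1,2\}$, Lemma 8 gives $v\equiv0$. If $I=\{1\}$, then $p_1(v)$, and hence $v$, is locally constant where $v$ is finite, so $v\equiv0$. The same is clear if $I=\emptyset$. Each case contradicts $\max_{|y|\le1}|v|=1$. ∎

For more regular features, the level sets are exact cylinders.

**Lemma 10 (Invariant Level Sets).** *Assume the hypotheses of Theorem 5(c). Let $t$ be a point of differentiability of $f$, and not a breakpoint in the piecewise affine case. If $g\in\mathcal G_f^s$, $x\in\Omega$, and $g(x)>t$, then the chord $Q\cap(x+\mathbb Rf'(t))$ lies in the closure of $\{g>t\}$.*

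*Proof.* Since $\{g>t\}$ is relatively open and $\Omega$ is convex, it suffices to show that $f'(t)\cdot\nabla\mathbf 1_{\{g>t\}}=0$. If $f$ is piecewise affine, then $f'(t)\cdot\nabla g=0$ near $\{g=t\}$, and the indicator is locally constant elsewhere. This proves that case.

Otherwise, let a subscript $h$ denote mollification at scale $h$. Expanding $f$ around $g_h(x)$ gives $R_h:=f(g_h)-(f\circ g)_h=O(h^{ms})$. Moreover, $\nabla g_h=O(h^{s-1})$. For smooth $\eta$ and $\Psi'=\eta f'$,
$$\operatorname{div}\Psi(g_h)=\eta(g_h)\operatorname{div}R_h=\operatorname{div}(\eta(g_h)R_h)-\eta'(g_h)\nabla g_h\cdot R_h.$$
The right side tends to zero in distributions because $(m+1)s>1$. Hence $\operatorname{div}\Psi(g)=0$. By approximation this also holds for $\eta=\tau^{-1}\mathbf 1_{(t,t+\tau)}$ and $\Psi(t)=0$. As $\tau\downarrow0$, the field $\Psi(g)$ converges boundedly to $f'(t)\mathbf 1_{\{g>t\}}$. ∎

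### 3.2 Building Blocks for the Cubic Readout

We need two solutions of $\operatorname{div}f_{\rm cub}(u)=0$ that differ only inside one cell. In this subsection, div and curl act on the first three variables and $\|\cdot\|$ is the maximum norm on $\mathbb R^3$. Constants depend only on $d$.

We straighten the cubic curve by the polynomial diffeomorphism
$$\Phi(c)=(c_1,\ c_2+c_1^2/2,\ c_3+c_1c_2+c_1^3/6),$$
which maps $(t,0,0)$ to $(t,t^2/2,t^3/6)$. Our aim is to drive $c_2$ and $c_3$ to zero while $\Phi(c)$ stays divergence-free. Put
$$L_p=\begin{pmatrix}1&0&0\\\Phi_1(p)&1&0\\\Phi_2(p)&\Phi_1(p)&1\end{pmatrix},\qquad D_b=\operatorname{diag}(b,b^2,b^3),\qquad A_{p,b}=(b^{-1}L_pD_b)\oplus I_{d-3}.$$
The components of $\Phi(c)$ are the coefficients of $z,z^2,z^3$ in $\exp(c_1z+c_2z^2+c_3z^3)$. It follows that
$$\Phi(p+D_bc)=\Phi(p)+L_pD_b\Phi(c),\qquad A_{p+D_bc,\,b}=A_{p,b}A_{c,1}.\tag{7}$$

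**Definition 11 (Tame Subsolutions).** A *subsolution* is a smooth map $c:\mathbb T^d\to\mathbb R^3$ with $\operatorname{div}\Phi(c)=0$. It is *$(b,\rho)$-tame* if $|D_b^{-1}\,Dc(x)\,A_{c(x),b}|\le1/\rho$ for all $x$.

Below, $\phi$ denotes one of the linear forms $c_2$, $c_3$, $-c_3$, and $w=2,3,3$ is its respective weight. The first step is a planar oscillation of mean zero that lowers $\phi$ in proportion to the distance travelled.

**Lemma 12 (Descending Loops).** *There are a plane $\Pi\subset\mathbb R^3$ through the origin and constants $\eta,\kappa_0\in(0,1/4]$ and $C_0$ with the following property. For each $\epsilon_0\in(0,1]$ there is a smooth map $\gamma:[0,1]\times\mathbb T\to\Pi$ with $\gamma(0,\cdot)=0$ and $\int_{\mathbb T}\gamma(\chi,\theta)\,d\theta=0$ such that, whenever*
$$\|c\|\le2\eta\quad\text{and}\quad\|\Phi(c')-\Phi(c)-\gamma(\chi,\theta)\|\le\epsilon_0,$$
*we have $\|c'-c\|\le C_0$ and*
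$$\phi(c')-\phi(c)\le-\kappa_0\max\{\|c'-c\|,\mathbf 1_{\{\chi=1\}}\}+C_0\epsilon_0.\tag{8}$$

*Proof.* Let $\psi=\phi\circ\Phi^{-1}$. For $\phi=c_2$ take $\Pi=\{F_3=0\}$, on which $\psi(F)=F_2-F_1^2/2$. For $\phi=c_3$ take $\Pi=\{F_3=F_2\}$, on which $\psi(F)=(1-F_1)F_2+F_1^3/3$. The case $\phi=-c_3$ follows by applying $D_{-1}$.

Use $(F_1,F_2)$ as coordinates on $\Pi$. In both cases $U=\{F_1<1,\ \psi<0\}$ is the region below a graph, so it is open and connected. It contains the ray $(0,-r)$, $r>0$, on which $\psi=-r$. It also contains the three points in the identity
$$4\,(-3,2)+24\,(\tfrac12,-\tfrac18)+5\,(0,-1)=0.$$
Choose a smooth path $\Gamma:[0,1]\to\Pi$ that equals $(0,-r)$ near $r=0$, lies in $U$ for $r>0$, and visits these points at times $r_1,r_2,r_3\ge1/2$. The quotient
$$\frac{\psi(\Phi(c)+\Gamma(r))-\phi(c)}{r}$$
extends continuously to $r=0$ and is negative for $c=0$. For a sufficiently small $\eta$, it is at most some $-\kappa_1<0$ whenever $\|c\|\le2\eta$.

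For $\chi\in\mathbb R$, let $\chi^*$ be $3\chi-1$ truncated to $[0,1]$. Let $r(\chi,\cdot)$ take the values $r_1,r_2,r_3,0$ on consecutive arcs of $\mathbb T$ of lengths $4\chi^*/33$, $24\chi^*/33$, $5\chi^*/33$, and $1-\chi^*$. Then $\Gamma(r(\chi,\cdot))$ has mean zero.

Mollify $r$ in both variables at a small scale. The result $\tilde r$ satisfies $\tilde r(0,\cdot)=0$ and $\tilde r(1,\cdot)\ge1/2$, and the mean of $\Gamma(\tilde r(\chi,\cdot))$ has norm at most $\epsilon_0$ for every $\chi$. Subtract this mean from $\Gamma(\tilde r)$ to define $\gamma$. Then $\phi(c')-\phi(c)\le-\kappa_1\tilde r+C\epsilon_0$ and $\|c'-c\|\le C(\tilde r+\epsilon_0)$, with $C$ independent of $\epsilon_0$. The claims follow. ∎

By (7), the same loops work at every position and scale. We use them to lower the maximum of $\phi$.

**Lemma 13 (Clipping).** *There are constants $K\ge2$ and $\kappa>0$ with the following property. For $b,\rho\in(0,1]$ and $\tau\in\mathbb R$ there is a rule that assigns to each $(b,\rho)$-tame subsolution $c$ with $\|c\|\le1$ and $\phi(c)\le\tau$ a $(b,\rho/K)$-tame subsolution $c'$ such that:*

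1. *$\phi(c')\le\tau-\kappa b^w$.*
2. *$|c'_j-c_j|\le Kb^j$ for $j=1,2,3$.*
3. *$c'(x)=c(x)$ wherever $\phi(c(x))\le\tau-b^w$.*
4. *If two inputs agree outside a closed set, their outputs agree outside its $K\rho$-neighborhood.*
5. *$|\int(c_1'-c_1)\varphi|\le K\rho\|\nabla\varphi\|_\infty$ for all $\varphi\in C^1(\mathbb T^d)$.*

*Proof.* Set $\kappa=\kappa_0\eta/4$ and fix $\epsilon_0$ with $64C_0\epsilon_0\le\kappa$. Take $\gamma$ from Lemma 12, let $G(\chi,\theta)=\int_0^\theta\gamma(\chi,\cdot)$, and let $\xi$ be a unit normal of $\Pi$.

Call a grid point $p=\eta D_bk$, $k\in\mathbb Z^3$, *active* if $\phi(p)\ge\tau-2\eta b^w$. Sort the active points into 64 classes by the residue of $k$ modulo 4. We perform one move for each class, in a fixed order.

*One move.* Let $c$ be the current subsolution and $\rho$ its current tameness parameter. For $p$ in the current class, put
$$x=\rho A_{p,b}\,y,\qquad\hat c(y)=D_b^{-1}(c(x)-p).$$
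By (7), $\operatorname{div}_y\Phi(\hat c)=0$ and $|D\hat c\,A_{\hat c,1}|\le1$. Hence $|D\hat c|\le C$ wherever $\|\hat c\|\le1$.

Mollify the indicator of $\{\|\hat c\|\le3\eta/2\}$ in $y$ at a small fixed scale. This gives a cutoff $\chi_p$ that equals 1 on $\{\|\hat c\|\le\eta\}$ and is supported in $\{\|\hat c\|<2\eta\}$. Its first two derivatives are bounded by a constant. Within one class, these supports are disjoint as subsets of $\mathbb T^d$.

Each move will change $c$ by at most $C_0$. Thus only bounded $p$ have $\chi_p\ne0$, and $|A_{p,b}|\le C$ for these $p$. Given $\lambda\ge1$, we can therefore choose
$$\zeta\in\rho A_{p,b}^{\mathsf T}(\mathbb Z^3\times\{0\})\quad\text{with}\quad|\zeta-\lambda\xi|\le C,$$
independently of $c$. Define
$$W=\lambda^{-1}\operatorname{curl}_y\big(G(\chi_p(y),\zeta\cdot y)\times\xi\big).$$
This field is divergence-free, periodic in $x$, and supported in $\operatorname{supp}\chi_p$. Since $\xi\times(\gamma\times\xi)=\gamma$, we have $W=\gamma(\chi_p,\zeta\cdot y)+O(1/\lambda)$. Fix the constant $\lambda$ so that the error is at most $\epsilon_0$.

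Now replace $\hat c$ by $\Phi^{-1}(\Phi(\hat c)+W)$, simultaneously for all $p$ in the class. By (7) the result is a subsolution. On $\operatorname{supp}\chi_p$, the new $\hat c$ and its derivative are bounded by constants, so $\rho$ has to be divided only by a constant. By Lemma 12, $\hat c$ changes by at most $C_0$.

*The five properties.* Property 2 follows by adding up the moves. A point as in Property 3 never lies in the support of a cutoff, because $4\eta\le1$. Property 4 holds because $\chi_p$ at $x$ depends only on $c$ within distance $C\rho$ of $x$. Property 5 follows by integration by parts, since $\nabla_y=\rho A_{p,b}^{\mathsf T}\nabla_x$ and the potentials in one move are bounded and disjointly supported.

For Property 1, fix $x$. We measure displacements in the norm $\|D_b^{-1}\cdot\|$ and changes of $\phi$ in units of $b^w$. The error terms in (8) add up to at most $\kappa$. So we are done if initially $\phi(c(x))\le\tau-\eta b^w$.

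Otherwise a nearest grid point $p$ is active and lies within $\eta/2$ of $c(x)$. If the 64 displacements at $x$ add up to at most $\eta/2$, then $\chi_p=1$ at $x$ when the class of $p$ is treated. By (8), $\phi$ then drops by at least $\kappa_0-\kappa\ge\kappa$ in total. If they add up to more, (8) gives a drop of at least $\kappa_0\eta/2-\kappa=\kappa$. ∎

Halving the amplitude will take a bounded number of clippings. This is what makes the limit Hölder continuous.

**Theorem 14 (Building Blocks).** *There are $s_0\in(0,1/4]$ and two distinct $\mathbb Z^d$-periodic, $s_0$-Hölder functions $u^\pm:\mathbb R^d\to[-1,1]$ with $\operatorname{div}f_{\rm cub}(u^\pm)=0$. They agree near $\partial Q$ and vanish on $\{x_3=0\}$.*

*Proof.* Take $K$ and $\kappa$ valid for all three forms $\phi$. Put
$$Z=8(K+2),\qquad J=\lceil(Z-K-1)/\kappa\rceil,\qquad V=8JK.$$
Choose $\beta\in(0,1]$ so small that $(K+1)\beta^2\le V/8$ and $J'K\beta^3\le1$, where $J'=\lceil V/(\kappa\beta^2)\rceil$. We say that $c$ has *size* $b$ if
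$$0\le c_2\le Vb^2,\qquad|c_3|\le Zb^3,\qquad c_3=0\ \text{ wherever }\ c_2<Vb^2/2.$$

*Passing from size $b$ to size $b/2$.* In this step we measure $c_j$ in units of $b^j$.

First clip $c_3$ at scale $b$ with the levels $\tau=Z-j\kappa$, $0\le j<J$. All these levels exceed $K+1$. A point that moves therefore has $c_3>K$ before the clipping and $c_3>0$ after it. Then do the same for $-c_3$. We reach $|c_3|\le K+1$. Points that started with $c_3=0$ have not moved, and all others now satisfy $V/4\le c_2\le5V/4$.

Next clip $c_2$ at scale $\beta b$ with the levels $\tau=5V/4-j\kappa\beta^2$, $0\le j<J'$. We reach $c_2\le V/4$. All levels exceed $V/4$, so a point that moves ends with $c_2\ge V/4-(K+1)\beta^2\ge V/8$. Meanwhile $c_3$ changes by at most $J'K\beta^3\le1$, so $|c_3|\le Z/8$. A point that ends with $c_2<V/8$ has moved in neither phase and has $c_3=0$. The result therefore has size $b/2$. Points with $c=0$ never move.

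Changing the scale by a fixed factor costs only a fixed factor in tameness. Hence there is a constant $\Lambda\ge4$ such that this procedure turns $(b,\rho)$-tame inputs into $(b/2,\rho/\Lambda)$-tame outputs. It changes $c$ by at most $Cb$.

*Iteration.* Let $\vartheta:\mathbb T\to[0,1]$ be smooth, with $\vartheta(0)=0$ and $\vartheta=1$ on $[1/4,3/4]$. Let $0\ne\psi\in C_c^\infty((1/4,3/4)^d)$, extended periodically. Define two subsolutions by
$$\Phi(c^\pm)=\big(0,\tfrac34Vb_0^2\,\vartheta(x_3),0\big)\pm\epsilon_1(\partial_2\psi,-\partial_1\psi,0).$$
Choose $b_0$ and then $\epsilon_1$ small. Both subsolutions then have size $b_0$, and the bound $\|c\|\le1$ persists through all later clippings. Both are $(b_0,\rho_0)$-tame for every sufficiently small $\rho_0$.

Apply the same sequence of rules to both. The $n$-th iterates $c^{(n)}$ converge uniformly to $(u^\pm,0,0)$, with error $O(2^{-n})$. So $u^\pm$ solve the equation and vanish on $\{x_3=0\}$. Tameness gives $|\nabla c_1^{(n)}|\lesssim\rho_0^{-1}(2\Lambda)^n$. Thus
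$$|u^\pm(x)-u^\pm(y)|\lesssim2^{-n}+\rho_0^{-1}(2\Lambda)^n|x-y|\qquad\text{for all }n,$$
which is Hölder continuity with exponent $s_0=1/\operatorname{ld}(4\Lambda)$.

The parameters $\rho$ of all clippings add up to $O(\rho_0)$. For small $\rho_0$, Property 4 shows that $u^+=u^-$ near $\partial Q$, and Property 5 gives
$$\int(u^+-u^-)\,\partial_2\psi=2\epsilon_1\int(\partial_2\psi)^2+O(\rho_0)\ne0.\qquad∎$$

Let $\bar u=(u^++u^-)/2$ and $\varphi=\mathbf 1_Q\,(u^+-u^-)/2$. For any signs $\omega\in\{\pm1\}^{\mathbb Z^d}$, set
$$u_\omega=\bar u+\sum_{k\in\mathbb Z^d}\omega_k\,\varphi(\cdot-k).\tag{9}$$
This function coincides locally with $u^+$ or $u^-$, so it solves the equation. The series (9) replaces one level of the Rademacher-Haar series.

For $s\le s_0$, the Hölder seminorms $[u_\omega]_s$ are uniformly bounded. We fix $N_0>0$ with $N_0^s[u_\omega]_s\le1/2$ for all $\omega$, and put $\Delta=\|u^+-u^-\|_\infty$.

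### 3.3 Upper and Lower Bounds

We first turn the anisotropic regularity into a codec that halves its error in each round.

**Theorem 15 (Adaptive Coding).** *The bound (2) holds if $f\in\operatorname{Lip}(m)$ with $1<m\le3$, or if $f$ is analytic.*

*Proof.* Let $a\in(0,1]$ and $h=a^{1/s}$. Let $\mathcal E\subset\mathcal G_f^s$ be nonempty with diameter at most $18a$. Define a pseudometric and a weight on $Q$ by
$$d_{\mathcal E}(x,y)=\sup_{g\in\mathcal E}|g(x)-g(y)|,\qquad\nu(x)=a^\alpha h^{-d}+\frac{h^{1-d}}{h+\delta(x)}.$$
We claim that every $d_{\mathcal E}$-ball of radius $2a$ with center $x\in\Omega$ has $\nu$-measure $\gtrsim1$.

Fix $g_0\in\mathcal E$, and let $\mu$ and $w_i$ refer to $E=E(g_0(x),a)$. By Lemma 7(i), the ellipsoids $E(g(x),a)$, $g\in\mathcal E$, are all comparable to $E$. By Theorem 9 and the Hölder condition, the ball contains
$$P=(x+q_1\mu E+B_h)\cap Q$$
for a constant $q_1\in(0,1/2]$, where $B_h$ is the Euclidean ball of radius $h$. Moreover,
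$$|P|\gtrsim(h+\mu w_1)(h+\mu w_2)\,h^{d-2}.$$
Indeed, if $\delta(x)\ge2h$, the Minkowski sum lies in $Q$. Otherwise $\mu w_i\le2h$, and $|(x+B_h)\cap Q|\gtrsim h^d$ suffices.

If $\mu=h/w_3$, Lemma 7(ii) gives $|P|\gtrsim h^da^{-\alpha}$. If $\mu=\delta(x)/w_1$, then $|P|\gtrsim h^{d-1}(h+\delta(x))$, while $\delta\le2\delta(x)+h$ on $P$. In both cases $\int_P\nu\gtrsim1$, as claimed.

A maximal set of points $x_i\in\Omega$ with mutual $d_{\mathcal E}$-distances above $4a$ thus has cardinality at most
$$n(a)\lesssim\int_Q\nu\lesssim a^{\alpha-d/s}+a^{-(d-1)/s}\operatorname{ld}(2/a).$$
Partition $\mathcal E$ by the values $\lfloor g(x_i)/a\rfloor$. This gives at most $20^{n(a)}$ parts, each of diameter at most $4a+a+4a=9a$.

Start with $\mathcal E=\mathcal G_f^s$ and $a=1$. Repeat the partition on every part with $a$ halved, until the diameters are at most $\varepsilon$. Summing $n(a)$ over these dyadic scales proves (2). ∎

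When the level sets are cylinders, it is enough to encode the boundary.

**Theorem 16 (Boundary Coding).** *Under the hypotheses of Theorem 5(c), $H_\varepsilon(\mathcal G_f^s)\lesssim\varepsilon^{-(d-1)/s}$.*

*Proof.* For $j\in\mathbb Z$ choose $t_j\in[j\varepsilon,(j+1)\varepsilon)$ to which Lemma 10 applies. Divide $Q$ into closed cubes of side $h\asymp\varepsilon^{1/s}$. Label each cube that meets $\partial Q$ by the largest $j$ such that $g$ exceeds $t_j$ somewhere on it. These cubes form a connected family, and adjacent labels differ by $O(1)$. So there are $2^{O(h^{1-d})}$ labelings.

Suppose that $g$ and $\tilde g$ have the same labels. Let $\delta(x)>\sqrt d\,h$ and $g(x)>t_j$, and let $x'$ be an endpoint of the chord through $x$ with direction $f'(t_j)$. By Lemma 10, some cube containing $x'$ has label at least $j$. That cube contains a point $x''\in\Omega$ with $\tilde g(x'')>t_j$.

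The point $x+x''-x'$ lies in $Q$ and on the parallel chord through $x''$. By Lemma 10, $\tilde g\ge t_j$ there. Hence $\tilde g(x)\ge t_j-C\varepsilon$. By symmetry and Hölder continuity, $\|g-\tilde g\|_\infty\lesssim\varepsilon$ on all of $Q$. ∎

For the lower bounds, we place the series (9) on a cubic arc of the readout.

**Lemma 17 (Packing).** *Let $s\le s_0$, let $a$ be sufficiently small, and let $a^4\le\beta_3\le\beta_2\le a$. Suppose that $|t_0|+a\le1$ and*
$$f(t_0+av)=(t_0+av,\ \beta_2v^2/2,\ \beta_3v^3/6,\ 0,\dots,0)\qquad\text{for }|v|\le1.$$
*Then*
$$H_{a\Delta/3}(\mathcal G_f^s)\gtrsim\frac{\beta_3^2}{a\beta_2}\,a^{-d/s}.$$

*Proof.* Put $N=N_0a^{-1/s}$ and
$$g_\omega(x)=t_0+a\,u_\omega\Big(\frac{N\beta_3}{a}x_1,\ \frac{N\beta_3}{\beta_2}x_2,\ Nx_3,\dots,Nx_d\Big).\tag{10}$$
The divergence of $f\circ g_\omega$ is $N\beta_3$ times the rescaled divergence of $f_{\rm cub}(u_\omega)$, so it vanishes. All frequencies in (10) are at most $N$, so $[g_\omega]_s\le1/2$. Thus $g_\omega\in\mathcal G^s_f$.

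The smallest frequency is at least $N_0a^{3-1/s}\ge1$. Hence $Q$ contains $\gtrsim N^d\beta_3^2/(a\beta_2)$ complete cells. Two sign patterns that differ on one of these cells give features at distance $a\Delta$. ∎

### 3.4 Proof of Theorem 5

*Proof.* Part (a) is (1) for $m=1$ and Theorem 15 otherwise. The upper bound in (c) is Theorem 16. The readout $(t,0,\dots,0)$ admits every feature that is independent of $x_1$, so it attains that bound by (1).

For (b), the second term in (2) is negligible because $s\le1/4$. It remains to give readouts that attain the first term. We apply Lemma 17 at the scales $a_l=2^{-l}$, which suffices by monotonicity of $H_\varepsilon$.

For $f_{\rm cub}$, take $t_0=0$ and $\beta_j=a_l^j$. The lower bound is $a_l^{3-d/s}$.

The other examples have the form $f=(t,f_2,f_3,0,\dots,0)$. For $j=2,3$, fix $\zeta_j\in C_c^\infty((-2,2))$ with $\zeta_j(v)=v^j/j!$ on $[-1,1]$. For $1\le m\le3$ set
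$$f_j(t)=\sum_{l\ge3}a_l^m\,\zeta_j(t/a_l-6).$$
The summands are supported in the disjoint intervals $(4a_l,8a_l)$ and have uniformly bounded $\operatorname{Lip}(m)$ norms. So $f\in\operatorname{Lip}(m)$. With $t_0=6a_l$ and $\beta_2=\beta_3=a_l^m$, the lower bound is $a_l^{m-1-d/s}$.

For the smooth example, put $r_l=1/(8l^2)$ and
$$f_j(t)=\sum_{l\ge10}2^{-\sqrt l}\,a_l^{3-j}\,r_l^j\,\zeta_j\Big(\frac{t-1/l}{r_l}\Big).$$
The supports are disjoint and the series converges in every $C^k$. Since $a_l\le r_l$, we may take $t_0=1/l$ and $\beta_2=\beta_3=2^{-\sqrt l}a_l^3$. The lower bound is $2^{-\sqrt l}a_l^{2-d/s}=a_l^{2-d/s+o(1)}$. Part (a) with $m=3$ gives the matching upper bound. ∎

## 4 Orthogonal Tasks under a Conservation Law

We now return to the comparison of joint and separate coding. For a class $\mathcal F$ of $M$-tuples with marginal classes $\mathcal F_i$, joint coding needs $H_\varepsilon(\mathcal F)$ bits and separate coding needs $\sum_iH_\varepsilon(\mathcal F_i)$ bits. The ratio is at most $M$, since $H_\varepsilon(\mathcal F_i)\le H_\varepsilon(\mathcal F)$.

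**Theorem 18 (Multitask Gap at the Optimal Rate).** *Let $M\ge3$ and $s\le s_0$. There are polynomials $P=(P_i)_{i\in[M]}$, a matrix $B$ with $BP=f_{\rm cub}$, and a class $\mathcal G\subset\mathcal G^s$ with the following properties. Every $F\in\mathcal F=\{P\circ g\mid g\in\mathcal G\}$ has $L^2$-orthonormal coordinates and satisfies $\operatorname{div}(BF)=0$. For some $C_*>0$ and all $i\in[M]$,*
$$H_\varepsilon(\mathcal F)\sim H_\varepsilon(\mathcal F_i)\sim C_*\,\varepsilon^{3-d/s}.$$
*In particular, separate coding needs $M-o(1)$ times as many bits as joint coding.*

The factor is optimal by the remark above, and the rate is optimal among analytic readouts by Theorem 5. The construction stores the information in one half of the cube and uses the other half to keep the Gram matrix fixed.

*Proof.* Let $Q^-$ and $Q^+$ be the parts of $Q$ with $x_3\le1/2$ and $x_3\ge1/2$. For a large integer $l$, let $n_l$ be the largest even integer not exceeding $N_0l^{1/s-2}$. On $Q^-$ put
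$$g_{l,\omega}(x)=l^{-1}u_\omega(n_lx_1,\ n_llx_2,\ n_ll^2x_3,\dots,n_ll^2x_d).$$
As in Lemma 17, this is a solution with Hölder seminorm at most $1/2$. It vanishes at $x_3=1/2$. The half-cube consists of $k_l=n_l^dl^{2d-3}/2\sim(N_0^d/2)\,l^{d/s-3}$ cells.

On $Q^+$ we use a rarefaction wave. Let $t_*=1/16$ and let $\varrho:[0,t_*]\to[1,3]$ be continuous. Set $r_\varrho(x)=t$ on the surface
$$x_3=\frac12+\int_0^t\varrho+\frac{x_1t^2}{2},\qquad0\le t\le t_*,$$
and $r_\varrho=t_*$ above the last surface. This function is 2-Lipschitz and vanishes at $x_3=1/2$. It depends only on $x_1$ and $x_3$ and solves $\partial_1r+(r^2/2)\partial_3r=0$. Its Hölder seminorm is at most $2^st_*^{1-s}\le1/2$. Gluing the two halves, across which the flux is continuous, gives an element of $\mathcal G^s_{f_{\rm cub}}$.

A change of variables gives
$$\int_{Q^+}r_\varrho^{\,p}=\frac{t_*^p}{2}+\int_0^{t_*}(t^p-t_*^p)\Big(\varrho(t)+\frac t2\Big)dt.$$
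The functions $t^p-t_*^p$, $1\le p\le2M$, are linearly independent, so they have polynomial duals $\pi_p$ in $L^2(0,t_*)$. We extend $g_{l,\omega}$ to $Q^+$ by $r_\varrho$ with
$$\varrho=2-\sum_{p=1}^{2M}\Big(\int_{Q^-}g_{l,\omega}^p\Big)\pi_p.$$
Since $\varrho=2+O(1/l)$, this is admissible for all $l\ge l_0$. Let $\mathcal G$ consist of the resulting features. For $1\le p\le2M$, all of them have the same moment $\int_Qg^p=\int_{Q^+}r_2^{\,p}$.

Choose $P$ as an orthonormal basis of $\operatorname{span}\{t,\dots,t^M\}$ for the inner product $\int_{Q^+}P_i(r_2)P_j(r_2)$. Then the tasks are orthonormal for every $g\in\mathcal G$, and $B$ exists. Since $P'(0)\ne0$, an orthogonal change of basis makes all $P_i'(0)$ equal to one number $\lambda>0$.

On $Q^-$ we now have $P_i\circ g_{l,\omega}=\lambda g_{l,\omega}+O(l^{-2})$. In every coordinate, the $2^{k_l}$ sign patterns of level $l$ are thus at mutual distance $(1+o(1))\lambda\Delta/l$ on $Q^-$. By (9), their restrictions also lie in one ball of radius $(1+o(1))\lambda\Delta/(2l)$.

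Put $l_\varepsilon=\lambda\Delta/(2\varepsilon)$ and fix $\eta\in(0,1)$. For small $\varepsilon$, the level $l=\lfloor(1-\eta)l_\varepsilon\rfloor$ shows that $H_\varepsilon(\mathcal F_i)\ge k_l$.

For the upper bound, we first cover $\mathcal F$ on $Q^-$. We list all patterns of the levels $l\le(1+\eta)l_\varepsilon$, use one ball for each further level up to $C/\varepsilon$, and use the ball around zero for the rest. On $Q^+$ the tasks depend Lipschitz continuously on $2M$ bounded parameters, so $O(\varepsilon^{-2M})$ balls suffice. Hence
$$k_{\lfloor(1-\eta)l_\varepsilon\rfloor}\le H_\varepsilon(\mathcal F_i)\le H_\varepsilon(\mathcal F)\le k_{\lceil(1+\eta)l_\varepsilon\rceil}+O(\operatorname{ld}(1/\varepsilon)).$$
Letting $\varepsilon\to0$ and then $\eta\to0$ finishes the proof. ∎

## 5 Conclusion

A conservation law is compatible with the factor-$M$ benefit of a shared scalar feature, but in general it limits how much that feature can store. For sufficiently rough features we have found the limit exactly. It depends on the regularity of the heads and even distinguishes $C^\infty$ heads from analytic ones. For regular features, and for piecewise affine heads, the limit is that of a function of $d-1$ variables.

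A second latent coordinate removes the loss. Signed sums of rescaled, disjointly supported copies of $(\partial_2\psi,-\partial_1\psi)$, with $\psi$ a bump function, have description length of order $\varepsilon^{-d/s}$ and are divergence-free under a linear readout. In this precise sense, a conservation law forces additional complexity into the shared representation.

Two questions remain open. The first is the optimal rate between $s_0$ and the thresholds of Theorem 5(c), which we do not claim to be sharp. The second is the corresponding cost for systems of constraints, such as conservative force fields.
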